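\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Generalized extremiles: a necessary and sufficient condition\\ for locally uniform asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized extremile minimizes an expected loss under a distorted distribution. For a convex loss, its estimator is known to be asymptotically normal when the distortion density is smooth, the derivative of the loss has locally bounded variation, and a stochastic equicontinuity condition holds. We replace these requirements by a necessary and sufficient condition. Under deterministic moment, slope and tail assumptions, one explicit estimator is locally uniformly asymptotically normal if and only if the functional is locally linear in Hellinger distance, and also if and only if any estimator at all has this property. Its asymptotic variance is then the smallest possible. Neither the distortion density nor the derivative of the loss has to be continuous or of bounded variation. The proof bounds the error of an L-statistic by values of the population functional at distributions with bounded likelihood ratio. For standard smooth distortions the result covers every convex loss under a weighted second moment. For rough distortions and losses it gives the sharp threshold $1/p+1/q>1$ between their variation exponents.
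\end{abstract}

\section{Introduction}

Many location and risk parameters are minimizers of an expected loss. Quantiles and expectiles \cite{NP} come from asymmetric absolute and squared losses, and extremiles \cite{DGS} from a squared loss weighted by ranks. Debrauwer, Gijbels and Herrmann \cite{DGH} unified these constructions. Given a loss $\ell$ and a distribution function $D$ on $[0,1]$ with density $J$, the \emph{generalized extremile} of $X\sim F$ is
\[
t_0\in\argmin_{c\in\mathbb R}\int_{\mathbb R}\{\ell(x,c)-\ell(x,0)\}\dd D(F(x)).
\]
For a loss that is convex in $c$, with derivative $\psi$, they estimate $t_0$ by a root $T_n^*$ of
\begin{equation}\label{eq:star}
\lambda_n^*(c)=\frac1{n+1}\sum_{i=1}^nJ\Big(\frac i{n+1}\Big)\psi(X_{i:n},c).
\end{equation}

Their main result \cite[Theorem 3.2]{DGH} states that $\sqrt n(T_n^*-t_0)$ is asymptotically normal. It assumes that $F$ is absolutely continuous and that the population equation has a nonzero slope at its root. In their numbering, it further assumes:
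\begin{itemize}
\item (A3), (A4): $\psi(\cdot,c)$ is a difference of monotone functions with finite $r$th moments;
\item either (A6): $J\in C^1(0,1)$ and $J(s)+s(1-s)|J'(s)|\le C[s(1-s)]^{-1/2+1/r+\gamma}$ for some $\gamma>0$; or $r>2$ and (A8): $J$ is bounded and continuous off a finite set;
\item (A10): $\lambda_n^*$ is stochastically equicontinuous at $t_0$.
\end{itemize}
They check (A10) for several smooth losses with Lipschitz $J$, and they ask for a minimal set of conditions.

For fixed $c$, \eqref{eq:star} is an L-statistic. Classical limit theorems for these are in \cite{CGJ,St74,Boos} and \cite[Chapter 19]{SW}. Mason and Shorack \cite{MS} give necessary and sufficient tail conditions when the weight is regular and varies regularly at the endpoints. More recent work includes a delta method for risk functionals \cite{KSZ}, exact conditions and efficiency for the integrated quantile process \cite{BK}, and multivariate extremiles with Huber loss \cite{MBPS}. To our knowledge, the existing theory always requires one of the two factors $J$ and $\psi(F^{-1}(\cdot),c)$ to have locally bounded variation. It does not say how much joint regularity the pair needs.

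Our main result, Theorem \ref{thm:main}, answers this. Let $T_n$ be obtained from $T_n^*$ by replacing $J(i/(n+1))$ with a local average of $J$. Under the standing assumptions of Section \ref{sec:ass}, $T_n$ is locally uniformly asymptotically normal exactly when the population functional is locally linear. If any estimator is locally uniformly asymptotically normal at $F$, even one built with knowledge of $F$, then so is $T_n$, with no larger variance. The same holds for $T_n^*$ under a $p$-variation bound on $J$ with $p<2$, and it can fail for $p=2$. Such a principle is false for general functionals: $\int f^2$ is differentiable at every bounded density $f$, but no estimator is root-$n$ consistent at all of them \cite{RB}.

The main tool is Theorem \ref{thm:key}. We show that the mean of an L-statistic under a small change of measure is, up to a boundary term, an average of the population functional over nearby distributions with bounded likelihood ratio. The construction mixes the forward and backward intensities of the empirical process. It is a discrete analogue of Nelson's current velocity \cite{Nel}, and its energy estimate follows an idea of F\"ollmer \cite{Fo} for diffusions. Comparing estimation error with a Hellinger modulus goes back to Donoho and Liu \cite{DL}. The necessity part of Theorem \ref{thm:main} adapts the analytic continuation argument of van der Vaart \cite{vdV}; see also \cite{HP}.

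Section \ref{sec:pop} treats the population functional. Section \ref{sec:est} contains the results on estimation, their applications, and two corrections to the (A8) case of \cite[Theorem 3.2]{DGH}. Section \ref{sec:con} discusses what remains open. The longer proofs are in the Appendices.

\section{Generalized extremiles and their local properties}\label{sec:pop}

\subsection{Perturbations of the distribution}

Let $F$ be any distribution function and write $X_i=F^{-1}(U_i)$, where the $U_i$ are independent and, under $P$, uniform on $(0,1)$. Norms, inner products and integrals without limits refer to $(0,1)$, and $L^2_0$ consists of the square integrable functions with integral zero. Put $m(s)=\min(s,1-s)$ and $g_c(s)=\psi(F^{-1}(s),c)$. Constants $C$ may change from line to line.

Let $\cH$ be the set of absolutely continuous distribution functions $H$ on $[0,1]$ with $|H'-1|\le1/2$, and let $I$ be the identity. If $U_i\sim H$, then $X_i\sim H\circ F$, and the population estimating function is
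\[
\lambda(H,c)=\int g_c\,J(H)H',\qquad \lambda(c)=\lambda(I,c).
\]
We measure the size of a perturbation by $\rho(H)=\|H'-1\|_2$, which on $\cH$ is equivalent to the Hellinger distance from $I$. We also use the smaller quantity
\[
\rho_*(H)=\min\big\{\eps\ge0:\ |H'-1|\le\eps m^{-1/2}+h\ \text{ for some $h\ge0$ with }\|h\|_2\le\eps\big\}.
\]
For $0<a<1/2$, let $\Pi_a$ be the orthogonal projection that replaces a function on each of $(0,a)$ and $(1-a,1)$ by its mean there. Define $H^a\in\cH$ by $(H^a)'=\Pi_aH'$. Then $\rho(H^a)\le C_a\rho_*(H)$; see \eqref{eq:facts}.

A sequence $H_n\in\cH$ is \emph{local} if $\rho(H_n)=O(n^{-1/2})$. The likelihood ratio $\prod_iH_n'(U_i)$ then has bounded second moment $(1+\rho(H_n)^2)^n$. Hence sampling from $H_n$ is contiguous to $P$.

\subsection{Assumptions and local linearity}\label{sec:ass}

Call a positive Borel function $\bar J$ on $(0,1)$ an \emph{envelope} if, for some $\alpha_0\in(0,1/2)$ and $\alpha_1>0$,
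\begin{equation}\label{eq:env}
\bar J(v)\le C\bar J(s)\max(r_0,r_1)^{\alpha_1}\min(r_0,r_1)^{-\alpha_0},\qquad r_0=\frac vs,\quad r_1=\frac{1-v}{1-s},
\end{equation}
for all $s,v\in(0,1)$. By Potter's bounds \cite[Theorem 1.5.6]{BGT}, a positive continuous function is an envelope if it varies regularly at $0$ and at $1$ with indices above $-1/2$.

\begin{itemize}
\item[\textbf{(B1)}] The loss is convex in $c$, and $\psi(x,c)$ is a subgradient that is Borel in $x$. Moreover $\lambda(t_0)=0$, and $\lambda$ has a derivative $\dot\lambda>0$ at $t_0$.
\item[\textbf{(B2)}] There are an envelope $\bar J\ge J$ and $\eps_0>0$ such that $g_c\bar J\in L^2$ for $|c-t_0|\le\eps_0$.
\item[\textbf{(B3)}] As $c\to t_0$ and $\rho_*(H)\to0$,
\[
\lambda(H,c)-\lambda(H,t_0)=\dot\lambda\,(c-t_0)+o\big(|c-t_0|+\rho_*(H)\big).
\]
\item[\textbf{(B4)}] For some $k_\infty\in L^2$,
\[
\lim_{a\to0}\ \limsup_{\rho_*(H)\to0}\frac{|\lambda(H,t_0)-\lambda(H^a,t_0)-\int k_\infty\dd(H-H^a)|}{\rho_*(H)}=0 .
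\]
\end{itemize}
Assumption (B3) says that the slope is stable under perturbation. Assumption (B4) involves $J$ and $g_{t_0}$ only in arbitrarily small neighbourhoods of $0$ and $1$. Both are verified in Section \ref{sec:ex}.

Put $\bar g=|g_{t_0-\eps_0}|+|g_{t_0+\eps_0}|$ and $G=\bar g\bar J\in L^2$. For $|c-t_0|\le\eps_0$ we have $|g_c|\le\bar g$, and $\lambda(H,c)$ is uniformly bounded and nondecreasing in $c$. By \eqref{eq:cont} below, $\lambda(H,c)\to\lambda(c)$ as $\rho_*(H)\to0$. So for small $\rho_*(H)$ the function $\lambda(H,\cdot)$ changes sign at some point $e(H)$, and $e(H)\to t_0$. This point is a generalized extremile of $H\circ F$. We fix any choice of it.

\begin{definition}\label{def:lin}
The functional $e$ is \emph{locally linear} at $F$ if there are $K_n\in L^2_0$, with $\|K_n\|_2=O(1)$ and $\|K_n\|_\infty=o(\sqrt n)$, such that every local sequence satisfies
\[
e(H_n)=t_0+\int K_n\dd H_n+o(n^{-1/2}).
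\]
\end{definition}

Two such sequences satisfy $\|K_n-\tilde K_n\|_2\to0$, as one sees by taking $H_n'=1+(K_n-\tilde K_n)/\sqrt n$.

Letting $c$ tend to $e(H_n)$ from either side in (B3) gives, for local sequences,
\begin{equation}\label{eq:link}
\lambda(H_n,t_0)+\dot\lambda\,(e(H_n)-t_0)=o\big(|e(H_n)-t_0|+n^{-1/2}\big).
\end{equation}
In examples we establish the expansion
\begin{equation}\label{eq:S}
\lambda(H,t_0)=\int k\dd H+o(\rho_*(H))\qquad\text{for some }k\in L^2_0.
\end{equation}
It implies (B4) with $k_\infty=k$. Together with \eqref{eq:link} it also implies local linearity: take for $K_n$ the function $-k/\dot\lambda$, clipped at $\pm n^{1/4}$ and centred.

\subsection{Examples}\label{sec:ex}

For $1\le p<\infty$, let $v_p(f)=\sup(\sum_i|f(s_i)-f(s_{i-1})|^p)^{1/p}$ be the $p$-variation of $f$, the supremum being over finite increasing sequences. Write $\Delta f(s)=f(s+)-f(s-)$. The next two propositions are proved in Appendix \ref{app:A}. Part (a) of the first is the classical computation for L-functionals \cite{Boos}.

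\begin{proposition}\label{prop:exp}
Assume (B1) and (B2), and write $g=g_{t_0}$.
\begin{itemize}
\item[(a)] Suppose $g$ has locally bounded variation, $\int\sqrt m\,\bar J\,|\mathrm dg|<\infty$, and $D'=J$ at $|\mathrm dg|$-almost every point. Then \eqref{eq:S} holds with $k(u)=-\int(1_{\{u\le s\}}-s)J(s)\dd g(s)$.
\item[(b)] Suppose $J=J_0+J_1$, where $J_0\in C^2(0,1)$ satisfies $|J_0|+m|J_0'|+m^2|J_0''|\le C\bar J$, and $J_1$ is a step function with finitely many jumps, at each of which $g$ is the derivative of its primitive. Then \eqref{eq:S} holds with $k(u)=g(u)J(u)-\int_{1/2}^ug\dd J+\mathrm{const}$.
\item[(c)] Suppose $v_p(J)$ and $v_q(g)$ are finite and $1/p+1/q>1$. Then, for some $k\in L^2_0$,
\[
\lambda(H,t_0)=\int k\dd H-\frac12\sum_{0<s<1}\Delta J(s)\Delta g(s)\,|H(s)-s|+o(\rho_*(H)).
\]
\item[(d)] Assumption (B4) holds if $J$ vanishes near $0$ and $1$. It also holds if, near these points, $g$ satisfies the first two conditions of (a), or $J$ satisfies the conditions on $J_0$ in (b).
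\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:slope}
Under (B1) and (B2), each of the following implies (B3).
\begin{itemize}
\item[(a)] $\bar J=J\in C^1(0,1)$ and $m|J'|\le CJ$.
\item[(b)] $|g_c-g_{t_0}|\le|c-t_0|f$ for $c$ near $t_0$, where $f\bar J\in L^1$.
\item[(c)] $\psi(x,c)=1_{\{x\le c\}}-\delta$ with $0<\delta<1$, $F$ is differentiable at $t_0$, and $D$ is differentiable at $F(t_0)$.
\end{itemize}
\end{proposition}

Part (a) adds no restriction on the loss. Part (b) adds none on $J$, and covers the square, expectile and Huber losses.

\section{Estimation}\label{sec:est}

Put $\nu=n+1$ and
\[
J_{n,i}=\int_{-1}^1(1-|x|)\,J\Big(\frac{i+x}\nu\Big)\dd x,\qquad
\lambda_n(c)=\frac1\nu\sum_{i=1}^nJ_{n,i}\,\psi(X_{i:n},c).
\]
Let $T_n$ be any statistic at which $\lambda_n$ changes sign, or any statistic with $|\lambda_n(T_n)|\le\inf_c|\lambda_n(c)|+o_P(n^{-1/2})$. Define $T_n^*$ from \eqref{eq:star} in the same way.

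\subsection{L-statistics and quadratic loss}

The following inequality transfers a bound on the population functional to the sample. It assumes no regularity of $J$ or $g$. Let $\Omega_{n,\eta}$ be the event that $m(U_i)\ge\eta/\nu$ for all $i\le n$, so that $P(\Omega_{n,\eta})\ge1-2\eta$.

\begin{theorem}\label{thm:key}
Let $\bar J\ge J$ be an envelope, $g\bar J\in L^2$, $k\in L^2_0$ and $A,B\ge0$. Suppose that
\begin{equation}\label{eq:hyp}
\Big|\int g\,\{J(H)H'-J\}-\int k\dd H\Big|\le A+B\rho_*(H)^2\qquad\text{for all }H\in\cH .
\end{equation}
Then, for $n\ge3$ and $0<\eta<1$,
\[
\E\bigg[\Big|\frac1\nu\sum_{i=1}^nJ_{n,i}\,g(U_{i:n})-\int gJ-\frac1\nu\sum_{i=1}^nk(U_i)\Big|1_{\Omega_{n,\eta}}\bigg]
\le C\Big(A+\frac Bn\Big)+C_\eta\int(|g|\bar J+|k|)\,e^{-c_0nm}.
\]
Here $C$ and $c_0>0$ are absolute constants, and $C_\eta$ depends only on $\eta$ and the constants in \eqref{eq:env}.
\end{theorem}

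The proof is in Appendix \ref{app:key}. The functions $\sqrt n\,e^{-c_0nm}$ are bounded in $L^2$ and tend to zero pointwise, hence weakly. Therefore
\begin{equation}\label{eq:ends}
\int|f|e^{-c_0nm}=o(n^{-1/2})\qquad\text{for every }f\in L^2 .
\end{equation}

Consider first a quadratic loss $\ell(x,c)=c^2/2+c\varphi(x)$, for which $e(H)=t_0-\lambda(H,t_0)$. The choice $\varphi(x)=-x$ gives distortion risk measures. For trimmed weights, $T_n$ attains every power rate up to $n^{-1/2}$ that is attainable at all.

\begin{corollary}\label{cor:rate}
Let the loss be quadratic with $\E\varphi(X)^2<\infty$, and let $J$ be bounded and vanish near $0$ and $1$. For $0<\gamma\le1$ the following are equivalent.
\begin{itemize}
\item[(i)] $|e(H)-t_0|\le C\rho(H)^\gamma$ on $\cH$.
\item[(ii)] Some estimators $S_n$ make $n^{\gamma/2}(S_n-e(H_n))$ tight under every local sequence.
\item[(iii)] The estimators $T_n$ do so.
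\end{itemize}
\end{corollary}

\begin{proof}
Under (ii), contiguity gives $e(H_n)-t_0=O(n^{-\gamma/2})$ for every local sequence. Choosing $H_n$ to nearly maximize $|e(H)-t_0|$ subject to $\rho(H)\le n^{-1/2}$ yields (i).

Assume (i). For small fixed $a$ we have $e(H)=e(H^a)$, so
$|\lambda(H,t_0)|\le C\rho_*(H)^\gamma\le Cn^{-\gamma/2}(1+n\rho_*(H)^2)$.
For large $n$ we have $\sum_iJ_{n,i}=\nu$, so the root of $\lambda_n$ is $t_0-\lambda_n(t_0)$. Theorem \ref{thm:key} with $k=0$ gives $T_n-t_0=O_P(n^{-\gamma/2})$. Now (iii) follows from (i) and contiguity, and (iii) contains (ii).
\end{proof}

\subsection{General convex loss functions}

Estimators $S_n$ are \emph{locally uniformly asymptotically normal} (LUAN) at $F$, with variances $s_n^2$, if $s_n\ge0$ is a bounded sequence and, for every local sequence and every real $y$,
\[
\E_{H_n}\exp\{iy\sqrt n\,(S_n-e(H_n))\}-\exp(-s_n^2y^2/2)\to0 .
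\]

\begin{theorem}\label{thm:main}
Under (B1)--(B4) the following are equivalent.
\begin{itemize}
\item[(i)] The functional $e$ is locally linear at $F$.
\item[(ii)] Some sequence of estimators is LUAN at $F$.
\item[(iii)] $T_n$ is LUAN at $F$.
\end{itemize}
In that case, with $K_n$ as in Definition \ref{def:lin},
\begin{equation}\label{eq:rep}
\sqrt n\,(T_n-t_0)=\frac1{\sqrt n}\sum_{i=1}^nK_n(U_i)+o_P(1),
\end{equation}
and $T_n$ has variances $\|K_n\|_2^2$. The variances $s_n^2$ of any LUAN estimator satisfy $\liminf_n(s_n-\|K_n\|_2)\ge0$. The implication from (ii) to (i) needs neither (B3) nor (B4).
\end{theorem}

The proof is in Appendix \ref{app:main}. In particular, (B1)--(B3) and \eqref{eq:S} give, under every local sequence,
\begin{equation}\label{eq:clt}
\sqrt n\,(T_n-e(H_n))\xrightarrow{d}\mathcal N\big(0,\|k\|_2^2/\dot\lambda^2\big).
\end{equation}

To pass to the estimator of \cite{DGH} we need one more assumption.
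\begin{itemize}
\item[\textbf{(B5)}] For some $p<2$ and all $s\in(0,1)$, the $p$-variation of $J$ on $[s-m(s)/2,\,s+m(s)/2]$ is at most $C\bar J(s)$.
\end{itemize}

\begin{proposition}\label{prop:weights}
Under (B1), (B2) and (B5), $\sup_{|c-t_0|\le\eps_0}|\lambda_n^*(c)-\lambda_n(c)|=o_P(n^{-1/2})$. If (B3) and (B4) also hold, Theorem \ref{thm:main} is true with $T_n^*$ in place of $T_n$.
\end{proposition}

The proof is in Appendix \ref{app:weights}.

\subsection{Applications of the characterization}

For smooth positive distortion densities, (A3) and (A10) can be deleted, and (A4) can be replaced by a weighted second moment.

\begin{corollary}\label{cor:std}
Let $J\in C^2(0,1)$ be an envelope with $m|J'|+m^2|J''|\le CJ$. Let $F$ be any distribution and $\ell$ any loss satisfying (B1), with $\int g_c^2J^2<\infty$ for $c$ near $t_0$. Then $T_n$ and $T_n^*$ satisfy \eqref{eq:clt}, with variance
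\[
\dot\lambda^{-2}\operatorname{Var}\Big(g_{t_0}(U_1)J(U_1)-\int_{1/2}^{U_1}g_{t_0}\dd J\Big).
\]
The same is true for the expected shortfall density $J=1_{(\tau,1)}/(1-\tau)$ under (B1)--(B3), provided $g_{t_0}$ is the derivative of its primitive at $\tau$.
\end{corollary}

\begin{proof}
Proposition \ref{prop:exp}(b) gives \eqref{eq:S}, and (B5) holds with $p=1$. In the first case, Proposition \ref{prop:slope}(a) gives (B3).
\end{proof}

The first case includes the extremile and Wang distortions, the Beta and Kumaraswamy distortions with both parameters above $1/2$, and the proportional hazard distortion $D(u)=1-(1-u)^{1/\tau}$ with $1\le\tau<2$.

To compare with \cite{DGH}, note that (A10) implies
\begin{equation}\label{eq:A10}
\lambda_n^*(c_n)-\lambda_n^*(t_0)-\lambda(c_n)=o_P(n^{-1/2})\qquad\text{for }c_n=t_0+y/\sqrt n,\ y\in\mathbb R.
\end{equation}
For the limit at $F$ alone, this can take the place of (B3).

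\begin{corollary}\label{cor:old}
Assume (B1), (B2), (B5), \eqref{eq:S} and \eqref{eq:A10}. Then $\sqrt n(T_n^*-t_0)\xrightarrow{d}\mathcal N(0,\|k\|_2^2/\dot\lambda^2)$. This contains the (A6) case of \cite[Theorem 3.2]{DGH}. It contains the (A8) case if one adds that $J$ and $g_{t_0}$ have no common discontinuity and that (B5) holds with a constant envelope.
\end{corollary}

\begin{proof}
By \eqref{eq:S} and boundedness on $\cH$, condition \eqref{eq:hyp} holds for $g=g_{t_0}$ with $A=o(n^{-1/2})$ and $B=o(n^{1/2})$. Theorem \ref{thm:key} and Proposition \ref{prop:weights} give $\sqrt n\lambda_n^*(t_0)=n^{-1/2}\sum_ik(U_i)+o_P(1)$. With \eqref{eq:A10}, the argument following \eqref{eq:local} in Appendix \ref{app:main} gives the limit.

Under (A3) and (A4), the monotone parts of $g_c$ are $O(m^{-1/r})$. Take $\bar J(s)=C[s(1-s)]^{-1/2+1/r+\gamma}$ under (A6), and $\bar J$ constant under (A8). Then (B2) holds, and summing over dyadic intervals gives $\int\sqrt m\,\bar J\,|\mathrm dg_{t_0}|<\infty$. So Proposition \ref{prop:exp}(a) applies, and
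\[
\|k\|_2^2=\iint\{\min(s,t)-st\}J(s)J(t)\dd g_{t_0}(s)\dd g_{t_0}(t),
\]
which is the quantity $\sigma_{t_0}^2$ of \cite{DGH}. Finally, (A6) implies (B5) with $p=1$.
\end{proof}

\begin{remark}\label{rem:false}
The (A8) case is false if either addition is omitted. First take the square loss, the expected shortfall distortion, and a bounded absolutely continuous $X$ whose support has a gap at level $\tau$. The assumptions of \cite{DGH} hold, but $T_n^*$ is a trimmed mean with a non-normal limit \cite{St73}.

Next take the square loss, $X$ uniform on $(0,1)$, and
\[
J(u)=1+\tfrac12\big(u-\tfrac12\big)\sum_{j\ge1}2^{-j/2}\cos(2\pi2^ju).
\]
This is a positive density that is H\"older of order $1/2$, so $v_2(J)<\infty$. Since $J(u)+J(1-u)=2$, we have $\sum_iJ(i/\nu)=n$. Hence (A10) holds and $T_n^*=n^{-1}\sum_iJ(i/\nu)X_{i:n}$.

The function $(u-\frac12)^2$ has positive summable Fourier coefficients and mean $1/12$. So $f(u)=(u-\frac12)(J(u)-1)$ has nonnegative summable Fourier coefficients, with $\hat f(\pm2^l)\ge2^{-l/2}/48$. For $\nu=2^l$,
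\[
\E T_n^*-t_0=\frac1n\sum_{i=1}^nf(i/\nu)-\int f=\sum_{j\ne0}\hat f(j\nu)+O(n^{-1})\ge\frac1{24\sqrt\nu}-O(n^{-1}).
\]
Each $X_{i:n}$ has variance at most $1/n$, so $n\operatorname{Var}T_n^*$ is bounded. Thus $\sqrt n(T_n^*-t_0)$ has no centred normal limit, and $p<2$ in (B5) is sharp. In this example $T_n$ does satisfy \eqref{eq:clt}, by Propositions \ref{prop:exp}(a) and \ref{prop:slope}(b).
\end{remark}

In the last application both factors may be nowhere differentiable. The variation conditions do not involve $F$.

\begin{corollary}\label{cor:young}
Assume (B1)--(B3), and let $J$ have finite $p$-variation and $\psi(\cdot,t_0)$ finite $q$-variation.
\begin{itemize}
\item[(a)] Let $1/p+1/q>1$. If $\Delta J\,\Delta g_{t_0}=0$ on $(0,1)$, then $T_n$ satisfies \eqref{eq:clt}. Otherwise no estimator is LUAN.
\item[(b)] Let $1/p+1/q=1$ and $1<p<\infty$. There is an example with $F$ uniform, a quadratic loss, and $J$ and $g_{t_0}$ H\"older of orders $1/p$ and $1/q$, in which no estimator is LUAN.
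\end{itemize}
\end{corollary}

\begin{proof}
(a) Since $v_q(g_{t_0})\le v_q(\psi(\cdot,t_0))$, Proposition \ref{prop:exp}(c) applies. Without common jumps it gives \eqref{eq:S}. Conversely, suppose some estimator is LUAN, and let $\chi$ be Lipschitz with $\chi(0)=\chi(1)=0$. Local linearity and \eqref{eq:link} give
\[
\lambda(I+\chi/\sqrt n,t_0)+\lambda(I-\chi/\sqrt n,t_0)=o(n^{-1/2}).
\]
Hence $\sum_s\Delta J(s)\Delta g_{t_0}(s)|\chi(s)|=0$. The series $\sum_s|\Delta J(s)\Delta g_{t_0}(s)|$ converges by H\"older's inequality, so concentrating $\chi$ near a point shows that each product vanishes.

(b) Fix a nonzero $\chi\ge0$ in $C_c^\infty(0,1)$ with $|\chi'|\le1/2$, and put $H_n=I+\chi/\sqrt n$. Consider the continuous bilinear forms $\beta_n(J,g)=\sqrt n\int g\{J(H_n)H_n'-J\}$ on $C^{1/p}[0,1]\times C^{1/q}[0,1]$. For smooth arguments they converge to $-\int\chi Jg'$. As in \cite{Young}, use the lacunary sums
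\[
J_N(u)=\sum_{j=1}^N2^{-j/p}\cos(2\pi2^ju),\qquad g_N(u)=\sum_{j=1}^N2^{-j/q}\sin(2\pi2^ju).
\]
Their H\"older norms are bounded, while $\int\chi J_Ng_N'=\pi N\int\chi+O(1)$ by the rapid decay of $\hat\chi$. So the norms of the $\beta_n$ are unbounded. By the uniform boundedness principle, $\beta_n(J,g)$ is unbounded for some fixed pair. Since $\beta_n(1,g)=\int g\chi'$, we may add a constant to $J$ and normalize it to a density. For the quadratic loss with $\varphi=g$, the sequence $\sqrt n(e(H_n)-t_0)=-\beta_n(J,g)$ is unbounded. Thus (i) of Theorem \ref{thm:main} fails, and so does (ii).
\end{proof}

\section{Concluding remarks}\label{sec:con}

Within (B1)--(B4), local linearity is the minimal condition for locally uniform asymptotic normality, whichever estimator is used. Checking it is a deterministic problem about $F$, $J$ and $\ell$.

We do not claim that (B2)--(B4) are themselves necessary, and we do not characterize normality at the single distribution $F$ without local uniformity. Normal limits at rates other than $\sqrt n$, studied for L-statistics in \cite{MS}, are not covered. Non-convex losses and the consistency of plug-in variance estimators, both raised in \cite{DGH}, also remain outside the present results.

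\appendix
\numberwithin{equation}{section}

\section{Proofs of the propositions in Section \ref{sec:pop}}\label{app:A}

Write $\phi=H-I$, $\eps=\rho_*(H)$ and $\omega=\min(1,\eps m^{-1/2})$, and let $h$ be as in the definition of $\rho_*$. Integrating $\phi'$ from the nearer endpoint gives
\begin{equation}\label{eq:facts}
|\phi'|\le\omega+h,\qquad|\phi|\le3m\omega\le3\eps\sqrt m,\qquad\|\phi'\|_1\le4\eps,\qquad\rho(H^a)\le C_a\eps .
\end{equation}
As $\eps\to0$, the functions $\omega^2/\eps$ are bounded in $L^2$ and tend to zero pointwise. Hence
\begin{equation}\label{eq:omega}
\int|f|\omega^2=o(\eps),\qquad\int|f|\omega h\le\eps\|f\omega\|_2=o(\eps)\qquad\text{for }f\in L^2 .
\end{equation}
Since $|\phi|\le m/2$, \eqref{eq:env} gives $\bar J(v)\le C\bar J(s)$ for $v$ between $s$ and $H(s)$. Also $J(H)H'\to J$ in $L^1$ as $\eps\to0$. This is clear for continuous $J$ on $[0,1]$, and extends to integrable $J$ because $J\mapsto J(H)H'$ is an isometry of $L^1$. Dominated convergence now gives
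\begin{equation}\label{eq:cont}
\int|f|\,|J(H)H'-J|\to0\qquad\text{if }f\bar J\in L^1 .
\end{equation}
Put $B_H(J,g)=\int g\{J(H)H'-J\}$, so that $\lambda(H,c)-\lambda(c)=B_H(J,g_c)$.

\subsection*{Proof of Proposition \ref{prop:exp}}

(a) The function $\Xi=D(H)-D$ satisfies $|\Xi|\le C\bar J|\phi|$. Thus $|g\Xi|\le Cm|g|\bar J$, which tends to zero along some sequence approaching each endpoint, because $g\bar J\in L^1$. Integration by parts gives
\[
B_H(J,g)-\int k\dd H=-\int(\Xi-J\phi)\dd g.
\]
The ratio $|\Xi-J\phi|/\eps$ is at most $C\sqrt m\,\bar J$ and tends to zero wherever $D'=J$. Dominated convergence gives \eqref{eq:S}, and Minkowski's inequality gives $\|k\|_2\le\int\sqrt m\,\bar J\,|\mathrm dg|$.

(b) For the smooth part,
\[
J_0(H)H'-J_0-(J_0\phi)'=\{J_0(H)-J_0\}\phi'+\{J_0(H)-J_0-J_0'\phi\},
\]
which is at most $C\bar J(\omega^2+\omega h)$ in absolute value. By \eqref{eq:omega} and Fubini's theorem,
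\[
B_H(J_0,g)=\int\Big\{g(u)J_0(u)-\int_{1/2}^ugJ_0'\Big\}\phi'(u)\dd u+o(\eps).
\]
The function in braces is in $L^2$ by Hardy's inequality, since $|gJ_0'|\le CG/m$.

For the step part, with oriented integrals,
\begin{equation}\label{eq:step}
B_H(J_1,g)=\int gJ_1\phi'+\sum_s\Delta J_1(s)\int_{H^{-1}(s)}^sg\dd H .
\end{equation}
At a fixed jump $s$, the last interval has length $O(\eps)$ and signed $H$-measure $\phi(s)$. On it, the integral of $g-g(s)$ is $o(\eps)$ by assumption. The integral of $\{g-g(s)\}\phi'$ is $o(\eps)$ by the Cauchy--Schwarz inequality, as $g$ is locally square integrable. So the last integral in \eqref{eq:step} is $g(s)\phi(s)+o(\eps)$, which gives the stated $k$.

(c) Write $\|f\|_{(p)}=\sup|f|+v_p(f)$, and choose $p_1>p$ with $1/p_1+1/q>1$. The Love--Young inequality \cite{Young,DN} states that $|\int g\dd\Xi|\le C\|g\|_{(q)}v_{p_1}(\Xi)$ for continuous $\Xi$. Here $\Xi=\phi\int_0^1J(I+t\phi)\dd t$, and each $I+t\phi$ is increasing. Hence $v_{p_1}(\Xi)\le2\|\phi'\|_1\|J\|_{(p_1)}$. With H\"older's inequality for the jumps, the expression
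\[
\tilde B_H(J)=B_H(J,g)+\frac12\sum_s\Delta J(s)\Delta g(s)|\phi(s)|,
\]
which is linear in $J$, satisfies
\begin{equation}\label{eq:LY}
|\tilde B_H(J)|\le C\eps\|J\|_{(p_1)} .
\end{equation}

For a step function use \eqref{eq:step}. Its last integral now equals
$\frac12\{g(s-)+g(s+)\}\phi(s)-\frac12\Delta g(s)|\phi(s)|+o(\eps)$.
So the claimed expansion holds for step functions.

In general we may take $J$ right-continuous. It is then a uniform limit of step functions $J^{(l)}$ that sample $J$ along partitions, so $v_p(J^{(l)})\le v_p(J)$. The inequality $v_{p_1}(f)^{p_1}\le(2\sup|f|)^{p_1-p}v_p(f)^p$ gives $\|J-J^{(l)}\|_{(p_1)}\to0$. Let $k^{(l)}$ be the linear term for $J^{(l)}$. Apply \eqref{eq:LY} to $J^{(l)}-J^{(l')}$ with $H'=1+tf$, for bounded $f\in L^2_0$, and let $t\to0$. This shows $\|k^{(l)}-k^{(l')}\|_2\le C\|J^{(l)}-J^{(l')}\|_{(p_1)}$. Hence $k^{(l)}$ has a limit $k$ in $L^2_0$.

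The same argument gives $|\int(k^{(l)}-k)\dd H|\le C\eps\|J^{(l)}-J\|_{(p_1)}$ for every $H\in\cH$, on taking $f=\phi'$ and using $\rho_*(I+t\phi)=t\eps$. Together with \eqref{eq:LY}, this lets the expansion pass to the limit.

(d) The difference $\lambda(H,t_0)-\lambda(H^a,t_0)$ involves only $g$ on $\{m<a\}$ and $J$ on $\{m<3a/2\}$. In the first case it vanishes for small $a$. In the second it equals $-\int_{\{m<a\}}\{D(H)-D(H^a)\}\dd g$. Since $|H^a-I|\le3\eps\sqrt m$, this is at most $C\eps\int_{\{m<a\}}\sqrt m\,\bar J\,|\mathrm dg|$ in absolute value, so $k_\infty=0$ works. In the third case, apply the proof of (b) to $J$ times a smooth cutoff that equals one near the endpoints. \qed

\subsection*{Proof of Proposition \ref{prop:slope}}

By (B1), it suffices to show that $B_H(J,g_c-g_{t_0})=o(|c-t_0|+\eps)$.

(a) Put $f_c=|g_c-g_{t_0}|J\le2G$. By convexity $g_c-g_{t_0}$ has constant sign, so $\|f_c\|_1=|\lambda(c)|=O(|c-t_0|)$. Dominated convergence gives $\|f_c\|_2\to0$. We have $|J(H)H'-J|\le CJ(\omega+h)$, and $\omega\le\eta+\omega^2/\eta$ for every $\eta>0$. Therefore
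\[
|B_H(J,g_c-g_{t_0})|\le C\Big(\eta\|f_c\|_1+\eta^{-1}\int G\omega^2+\eps\|f_c\|_2\Big).
\]
Use \eqref{eq:omega}, and then let $\eta\to0$.

(b) This follows from \eqref{eq:cont}.

(c) Here $\lambda(H,c)=D(H(F(c)))-\delta$, and $s_0=F(t_0)$ lies in $(0,1)$. By \eqref{eq:facts},
\[
H(F(c))=s_0+F'(t_0)(c-t_0)+\phi(s_0)+o(|c-t_0|+\eps).
\]
Expanding $D$ at $s_0$ gives (B3). \qed

\section{Proofs of the results in Section \ref{sec:est}}

\subsection{Proof of Theorem \ref{thm:key}}\label{app:key}

\emph{Step 1: reduction to tilted means.} Let $g^\circ=g1_{\{m\ge\eta/\nu\}}$, which is integrable, and
\[
Z=\frac1\nu\sum_iJ_{n,i}\,g^\circ(U_{i:n})-\int gJ-\frac1\nu\sum_ik(U_i).
\]
It suffices to bound $\E|Z|$. Call $Q$ a \emph{tilt} if it is a probability measure whose density $L=\mathrm dQ/\mathrm dP$ is a function of the order statistics with $|L-1|\le1/10$. The measure $P$ is a tilt. So is the measure $Q$ with $L=1+(\zeta-\E\zeta)/20$, where $\zeta=\operatorname{sign}Z$, and for it $\E|Z|=20(\E_QZ-\E Z)+\E\zeta\,\E Z$. Hence
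\begin{equation}\label{eq:41}
\E|Z|\le41\sup_Q|\E_QZ| ,
\end{equation}
the supremum being over tilts. Fix a tilt $Q$.

\medskip\noindent
\emph{Step 2: forward and backward intensities.} Let $N_s=\#\{i:U_i\le s\}$ and $p_j(s)=Q(N_s=j)$. Let $f_j$ be the density of $U_{j:n}$ under $Q$, with $f_0=f_{n+1}=0$. For $0\le j\le n$ define $a_j,b_j$ by
\[
f_{j+1}(s)=(1+a_j(s))\frac{n-j}{1-s}\,p_j(s),\qquad f_j(s)=(1+b_j(s))\frac js\,p_j(s),\qquad a_n=b_0=0 .
\]
For $Q=P$ all $a_j$ and $b_j$ vanish. A tilt multiplies each $f_j$ and $p_j$ by a factor in $[9/10,11/10]$, so $|a_j|,|b_j|\le2/9$. We claim that
\begin{equation}\label{eq:energy}
\mathcal E:=\sum_j\int a_j^2\,\frac{n-j}{1-s}\,p_j\dd s\le1,\qquad\sum_j\int b_j^2\,\frac js\,p_j\dd s\le1 .
\end{equation}

Under $P$, the counting process $N$ has intensity $(n-N_{s-})/(1-s)$. Thus
\[
M=\sum_{i=1}^na_{i-1}(U_{i:n})-\int a_{N_s}(s)\frac{n-N_s}{1-s}\dd s
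\]
is the terminal value of a martingale with a bounded predictable integrand. It has $\E M=0$ and
\[
\E M^2=\E\int a_{N_s}(s)^2\,\frac{n-N_s}{1-s}\dd s\le\tfrac{10}9\,\mathcal E .
\]
By the definition of $a_j$, $\E_QM=\mathcal E$. So $\mathcal E=\E[(L-1)M]\le\frac1{10}(\frac{10}9\mathcal E)^{1/2}$, which gives the first bound in \eqref{eq:energy}. The second follows on replacing each $U_i$ by $1-U_i$.

\medskip\noindent
\emph{Step 3: quantile curves.} Let $V_s=(N_s+\xi)/\nu$, where $\xi$ is uniform on $(0,1)$ and independent of the sample. For $v=(j+x)/\nu$ with $j$ an integer and $0\le x<1$,
\[
\Gamma(s,v):=Q(V_s\le v)=(1-x)Q(N_s<j)+xQ(N_s\le j).
\]
The function $\Gamma$ is Lipschitz, and almost everywhere
\[
\partial_v\Gamma=\nu p_j(s),\qquad\partial_s\Gamma=-(1-x)f_j(s)-xf_{j+1}(s).
\]
The $p_j$ are locally bounded below on $(0,1)$. So $(s,v)\mapsto(s,\Gamma(s,v))$ is a locally bi-Lipschitz bijection of $(0,1)^2$.

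Define $Y_u(s)$ by $\Gamma(s,Y_u(s))=u$, and write $Y_u(s)=(j+x)/\nu$, where $j$ and $x$ now depend on $(s,u)$. Each $Y_u$ is locally Lipschitz and nondecreasing. For almost every $(s,u)$,
\begin{equation}\label{eq:vel}
Y_u'(s)=\frac{(1-x)f_j+xf_{j+1}}{\nu p_j}=(1-x)(1+b_j)\frac j{\nu s}+x(1+a_j)\frac{n-j}{\nu(1-s)} .
\end{equation}
For fixed $s$ and uniform $u$, the pair $(j,x)$ has law $p_j(s)\dd x$. By the definition of $J_{n,i}$,
\begin{equation}\label{eq:avg}
\int J(Y_u(s))Y_u'(s)\dd u=\frac1\nu\sum_{i=1}^nJ_{n,i}f_i(s),\qquad\int Y_u'(s)\dd u=\frac1\nu\sum_{i=1}^nf_i(s)\le\frac{11}{10}.
\end{equation}
Fubini's theorem gives the exact representation
\begin{equation}\label{eq:exact}
\E_QZ=\iint\{g^\circ J(Y_u)Y_u'-gJ-kY_u'\}\dd s\dd u .
\end{equation}

\medskip\noindent
\emph{Step 4: from curves to elements of $\cH$.} Put $z=z(u)=\log(4/m(u))>2$. We have $Q(N_s\le j)\ge u$ and $Q(N_s\ge j)\ge1-u$, so the corresponding $P$-probabilities both exceed $e^{-z}$. Bernstein's inequality gives
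\begin{equation}\label{eq:bern}
P\big(\pm(N_s-ns)\ge\sqrt{2t\nu m(s)}+t\big)\le e^{-t},\qquad t>0.
\end{equation}
Hence $|j-ns|\le\sqrt{2z\nu m(s)}+z$.

Let $\kappa=36^2$, $s_u=\kappa z/\nu$ and $\beta=\{z/(\nu m(s))\}^{1/2}$. On the region $m(s)\ge s_u$ we have $\beta\le1/36$ and $|j-ns|+1\le3\beta\nu m(s)$. There, consequently,
\begin{equation}\label{eq:near}
|Y_u(s)-s|\le3\beta m(s),\qquad\Big|\frac j{\nu s}-1\Big|\le3\beta,\qquad\Big|\frac{n-j}{\nu(1-s)}-1\Big|\le3\beta .
\end{equation}
Put $h_u(s)=\frac{13}{12}\max(|a_j(s)|,|b_j(s)|)$ on this region and $h_u(s)=0$ elsewhere. By \eqref{eq:vel} and \eqref{eq:near}, $|Y_u'-1|\le3\beta+h_u$ on the region. Both $j/s$ and $(n-j)/(1-s)$ are at least $11\nu/12$ there, so \eqref{eq:energy} gives $\int\|h_u\|_2^2\dd u\le C/n$.

Now cut the curves off at the ends:
\[
\chi_u=\min\{1,(m/s_u-1)_+\},\qquad H_u=I+\chi_u\,(Y_u-I).
\]
Since $|\chi_u'|\le2/m$, for almost every $u$ and $s$,
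\[
|H_u'-1|\le9\beta\,1_{\{m\ge s_u\}}+h_u\le\tfrac14+\tfrac{13}{54}<\tfrac12 .
\]
Thus $H_u\in\cH$ and $\rho_*(H_u)^2\le81z(u)/\nu+\|h_u\|_2^2$. As $z$ is integrable, \eqref{eq:hyp} yields
\begin{equation}\label{eq:bulk}
\Big|\iint\{gJ(H_u)H_u'-gJ-kH_u'\}\dd s\dd u\Big|\le A+\frac{CB}n .
\end{equation}

\medskip\noindent
\emph{Step 5: the ends.} For fixed $s$, the integrands in \eqref{eq:exact} and \eqref{eq:bulk} agree unless $u$ lies in $E_s=\{u:2s_u\ge m(s)\}$. This set has measure $|E_s|\le8e^{-\nu m(s)/(2\kappa)}$. On it the integrands differ by at most
\begin{equation}\label{eq:diff}
|g^\circ|J(Y_u)Y_u'+|k|Y_u'+C(|g|\bar J+|k|).
\end{equation}

Suppose $\nu m(s)\ge\eta$, and put $W=1+(|N_s-ns|+1)/(\nu m(s))$. By \eqref{eq:bern}, each moment of $W$ is bounded in terms of $\eta$. The ratios $r_0=V_s/s$ and $r_1=(1-V_s)/(1-s)$ are at most $W$. The right side of \eqref{eq:vel}, evaluated at $j=N_s$, is at most $2W$.

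For $n\ge3$, $V_s<s/2$ forces $N_s\le2ns/3$. By Chebyshev's inequality, the $P$-density of $V_s$ on $(0,s/2)$ is therefore at most $9\nu/(ns)\le12/s$. So $\E r_0^{-\alpha}\le C_\alpha$ for $0<\alpha<1$, and the same holds for $r_1$ by symmetry. Since $2\alpha_0<1$ and $L\le11/10$, \eqref{eq:env} and H\"older's inequality give
\[
\int\{J(Y_u(s))Y_u'(s)\}^2\dd u\le C_\eta\bar J(s)^2,\qquad\int Y_u'(s)^2\dd u\le C_\eta .
\]
By the Cauchy--Schwarz inequality, the integral of \eqref{eq:diff} over $E_s$ is at most
\[
C_\eta\{|g(s)|\bar J(s)+|k(s)|\}\,e^{-\nu m(s)/(4\kappa)}.
\]
If $\nu m(s)<\eta$, the same bound follows from $g^\circ(s)=0$ and \eqref{eq:avg}. Integrating over $s$, and combining with \eqref{eq:41}, \eqref{eq:exact} and \eqref{eq:bulk}, proves the theorem with $c_0=1/(4\kappa)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Clearly (iii) implies (ii).

\subsubsection*{(i) implies (iii)}

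Put $k_n=-\dot\lambda K_n$. By \eqref{eq:link}, for every $M$,
\begin{equation}\label{eq:ball}
\sup_{\rho(H)\le M/\sqrt n}\Big|\lambda(H,t_0)-\int k_n\dd H\Big|=o(n^{-1/2}).
\end{equation}
Take $M=1$ and $n=\lfloor\rho(H)^{-2}\rfloor$, and recall that $\lambda(\cdot,t_0)$ is bounded. This gives $|\lambda(H,t_0)|\le C\rho(H)$ on $\cH$. So for $\rho(H)>M/\sqrt n$ the difference in \eqref{eq:ball} is at most $C\sqrt n\rho(H)^2/M$. Since $M$ is arbitrary, uniformly on $\cH$,
\begin{equation}\label{eq:glob}
\Big|\lambda(H,t_0)-\int k_n\dd H\Big|\le o(1)\,\{n^{-1/2}+n^{1/2}\rho(H)^2\}.
\end{equation}

We next pass from $\rho$ to $\rho_*$. Put $\Phi_n(H)=n^{-1/2}+n^{1/2}\rho_*(H)^2\ge\rho_*(H)$ and $k_n^a=\Pi_ak_n+(1-\Pi_a)k_\infty\in L^2_0$. Then
\[
\lambda(H,t_0)-\int k_n^a\dd H=\Big[\lambda(H^a,t_0)-\int k_n\dd H^a\Big]+\Big[\lambda(H,t_0)-\lambda(H^a,t_0)-\int k_\infty\dd(H-H^a)\Big].
\]
For fixed $a$, the first bracket is $o(1)\Phi_n(H)$ by \eqref{eq:glob} and \eqref{eq:facts}. The second is bounded on $\cH$. By (B4), for small $a$ it is therefore at most $\tau_a\rho_*(H)+C_a\rho_*(H)^2$ in absolute value, where $\tau_a\to0$ as $a\to0$. Hence, uniformly on $\cH$,
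\begin{equation}\label{eq:star2}
\Big|\lambda(H,t_0)-\int k_n^a\dd H\Big|\le(\tau_a+o(1))\Phi_n(H).
\end{equation}

Let $h_n=(1-\Pi_a)k_n$. For large $n$, $H_n'=1+h_n/\sqrt n$ defines a local sequence. Comparing \eqref{eq:ball} and \eqref{eq:star2} along it gives
\[
\|h_n\|_2^2-\langle(1-\Pi_a)k_\infty,h_n\rangle=\langle k_n-k_n^a,h_n\rangle\le C\tau_a+o(1),
\]
with $C$ independent of $a$. Since $\|(1-\Pi_a)k_\infty\|_2\to0$ as $a\to0$,
\begin{equation}\label{eq:close}
\lim_{a\to0}\limsup_n\|k_n-k_n^a\|_2=0 .
\end{equation}

Fix $y$ and put $c_n=t_0+y/\sqrt n$. Uniformly on $\cH$,
\[
|\lambda(H,c_n)-\lambda(c_n)-\lambda(H,t_0)|\le o(1)\Phi_n(H).
\]
For small $\rho_*(H)$ this follows from (B3). For $\rho_*(H)$ bounded below, the left side is bounded while $\Phi_n(H)$ is at least of order $\sqrt n$.

With \eqref{eq:star2}, Theorem \ref{thm:key} applies to $g=g_{c_n}$ and $k=k_n^a$, with $A=B/n=(\tau_a+o(1))/\sqrt n$. Its last term is $o(n^{-1/2})$. Indeed, \eqref{eq:ends} applies to $G$ and to $(1-\Pi_a)k_\infty$, while $\|\Pi_ak_n\|_\infty=o(\sqrt n)$ and $\int e^{-c_0nm}=O(1/n)$. Thus
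\[
\limsup_n\sqrt n\,\E\Big[\Big|\lambda_n(c_n)-\lambda(c_n)-\frac1\nu\sum_ik_n(U_i)\Big|1_{\Omega_{n,\eta}}\Big]\le C\tau_a+\limsup_n\|k_n-k_n^a\|_2 .
\]
Let $a\to0$ using \eqref{eq:close}, and then let $\eta\to0$. With $\Sigma_n=n^{-1/2}\sum_iK_n(U_i)$, we obtain for every $y$
\begin{equation}\label{eq:local}
\sqrt n\,\lambda_n(t_0+y/\sqrt n)=\dot\lambda\,(y-\Sigma_n)+o_P(1).
\end{equation}

We finish by the usual monotonicity argument \cite{Huber}. The left side of \eqref{eq:local} is nondecreasing in $y$, so \eqref{eq:local} holds uniformly for bounded $y$. Since $\Sigma_n$ is tight, $\inf_c|\lambda_n(c)|=o_P(n^{-1/2})$. Also, for each $\eps>0$, with probability tending to one the left side exceeds $\dot\lambda\eps/2$ for all $y\ge\Sigma_n+\eps$ and is below $-\dot\lambda\eps/2$ for all $y\le\Sigma_n-\eps$. This proves \eqref{eq:rep} for either definition of $T_n$.

By contiguity, \eqref{eq:rep} holds under any local sequence. With (i), this gives
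\[
\sqrt n\,(T_n-e(H_n))=\frac1{\sqrt n}\sum_i\Big\{K_n(U_i)-\int K_n\dd H_n\Big\}+o_P(1).
\]
The normalized summands are centred and uniformly $o(1)$. The variance of their sum is $\|K_n\|_2^2+o(1)$, because $\int K_n\dd H_n\to0$ and $|\int K_n^2(H_n'-1)|\le\|K_n\|_\infty\|K_n\|_2\,\rho(H_n)\to0$. Lindeberg's theorem, along subsequences on which $\|K_n\|_2$ converges, proves (iii) with the stated variances.

\subsubsection*{(ii) implies (i), and the variance bound}

Let $S_n$ be LUAN with variances $s_n^2$. Let $Z_n$ be $\sqrt n(S_n-t_0)$ clipped at $\pm M_n$. If $M_n\to\infty$ slowly enough, then under $P$
\[
\E Z_n\to0,\qquad\E Z_n^2-s_n^2\to0,\qquad\E Z_n^4=O(1).
\]
The probability that clipping occurs tends to zero under $P$, hence under every local sequence. Define $K_n^0\in L^2_0$ by
\[
\langle K_n^0,h\rangle=\E\Big[Z_n\,n^{-1/2}\sum_ih(U_i)\Big],\qquad h\in L^2_0.
\]
By the Cauchy--Schwarz inequality, $\|K_n^0\|_2\le s_n+o(1)$.

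Take a local sequence $H_n'=1+h_n/\sqrt n$, with $\|h_n\|_2\le M$. For complex $t$ put
\[
L_n(t)=\prod_{i=1}^n\{1+th_n(U_i)/\sqrt n\},\qquad\mu_n(t)=\E[Z_nL_n(t)].
\]
Then $\E|L_n(t)|^2\le e^{M^2|t|^2}$, so the polynomials $\mu_n$ are locally uniformly bounded.

For $t\in[0,1]$, $L_n(t)$ is the likelihood ratio of the local sequence $H_{n,t}=I+t(H_n-I)$. Under it, $Z_n$ is bounded in $L^2$ by the Cauchy--Schwarz inequality. By (ii), $\theta_n(t)=\sqrt n(e(H_{n,t})-t_0)$ is then bounded, and uniform integrability gives $\mu_n(t)-\theta_n(t)\to0$. Hence, for real $y$ and $t\in[0,1]$,
\[
\E[e^{iyZ_n}L_n(t)]-\exp\{iy\mu_n(t)-s_n^2y^2/2\}\to0 .
\]
By Vitali's theorem this holds for all complex $t$.

By Montel's theorem, every subsequence has a further subsequence along which $s_n\to s$ and $\mu_n\to\mu$ locally uniformly, with $\mu$ entire and $\mu(0)=0$. Taking absolute values above gives
\begin{equation}\label{eq:im}
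|y\operatorname{Im}\mu(t)|\le s^2y^2/2+\log\limsup_n\E|L_n(t)|\le s^2y^2/2+M^2|t|^2/2 .
\end{equation}
With $y=|t|$ we get $|\operatorname{Im}\mu(t)|\le C|t|$. By Liouville's theorem for harmonic functions, $\mu(t)=bt$ for some real $b$. Since $\mu_n'(0)=\langle K_n^0,h_n\rangle$, it follows that $\theta_n(1)-\langle K_n^0,h_n\rangle\to0$ along the whole sequence. This is the expansion in Definition \ref{def:lin}, with $K_n^0$ in place of $K_n$.

It remains to arrange the bound on the supremum norm. Suppose in addition that $\sqrt n\|h_n\|_1\le M'$. Then $\E|L_n(t)|\le e^{M'|t|}$. Letting $t\to i\infty$ in the first inequality of \eqref{eq:im} gives $|yb|\le M'$ for every $y$, so $b=0$. Thus $\langle K_n^0,h_n\rangle\to0$ for such sequences.

Fix $\eps>0$ and let $A_n=\{|K_n^0|>\eps\sqrt n\}$, a set of measure $O(1/n)$. Let $h_n$ be $\frac14\sqrt n\operatorname{sign}(K_n^0)1_{A_n}$ minus its mean. It satisfies all the conditions above, so $\sqrt n\int_{A_n}|K_n^0|\to0$. This remains true if $\eps$ is replaced by a sequence $\eps_n$ that tends to zero slowly enough.

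With that choice, let $K_n$ be $K_n^0(1-1_{A_n})$ minus its mean. Then $\|K_n\|_\infty\le2\eps_n\sqrt n$ and $\|K_n\|_2\le s_n+o(1)$. For every $H\in\cH$,
\[
\Big|\int(K_n-K_n^0)\dd H\Big|\le\frac12\int_{A_n}|K_n^0|=o(n^{-1/2}).
\]
This proves (i). The variance bound follows because $K_n$ is unique up to $o(1)$ in $L^2$. \qed

\subsection{Proof of Proposition \ref{prop:weights}}\label{app:weights}

Let $\delta_i=|J(i/\nu)-J_{n,i}|$ and $n\ge3$. We show that $\sum_i\delta_i\bar g(U_{i:n})=o_P(\sqrt n)$. By symmetry it suffices to sum over $i\le\nu/2$. We may assume $1<p<2$; let $p'>2$ be the conjugate exponent.

Split the indices into blocks $\mathcal B_l=\{i\le\nu/2:2^l\le i<2^{l+1}\}$, and put $x_l=2^l/\nu$. For every nonempty block,
\begin{equation}\label{eq:block}
\Big(\sum_{i\in\mathcal B_l}\delta_i^p\Big)^{1/p}\le C\bar J(x_l).
\end{equation}
For $l=0$ this follows from \eqref{eq:env}. For $l\ge1$, $\delta_i$ is at most the oscillation of $J$ on $[(i-1)/\nu,(i+1)/\nu]$. These intervals form two non-overlapping families in $[x_l/2,\min(2x_l,3/4)]$. That set is covered by a bounded number of the intervals in (B5), which gives \eqref{eq:block}.

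Write the $U_{i:n}$ as ratios of partial sums of exponential variables. The strong law then shows that $\max_i\nu U_{i:n}/i$ and $\max_ii/(\nu U_{i:n})$ are $O_P(1)$. So, with probability arbitrarily close to one for large $R$ and $n$,
\[
U_{i:n}\in I_l:=[x_l/R,\min(Rx_l,3/4)]\qquad\text{for all $l$ and all }i\in\mathcal B_l .
\]
On $I_l$ we have $\bar J(x_l)\bar g\le C_RG$.

Put $y_i=\E[(G1_{I_l})(U_{i:n})]$ for $i\in\mathcal B_l$, and $\gamma_l=\|G1_{I_l}\|_2$. The densities of the $U_{i:n}$ sum to $n$. By Stirling's formula, the $i$th is at most $Cn/\sqrt i$ when $i\le\nu/2$. Jensen's inequality gives
\[
\sum_{i\in\mathcal B_l}y_i^2\le n\gamma_l^2,\qquad\max_{i\in\mathcal B_l}y_i^2\le Cn2^{-l/2}\gamma_l^2 .
\]
Hence $(\sum_{i\in\mathcal B_l}y_i^{p'})^{1/p'}\le C\sqrt n\,2^{-\vartheta l}\gamma_l$, where $\vartheta=(1-2/p')/4>0$. By \eqref{eq:block} and H\"older's inequality, the expectation of the sum on the event above is at most $C_R\sqrt n\sum_l2^{-\vartheta l}\gamma_l$. This is $o(\sqrt n)$, because $\gamma_l\le\|G\|_2$ and $\gamma_l\to0$ for each fixed $l$.

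The first claim follows. Under (B1)--(B5) and (i), it shows that \eqref{eq:local} holds for $\lambda_n^*$. The rest of the proof of Theorem \ref{thm:main} then applies to $T_n^*$ unchanged. \qed

\end{document}
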